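# Private Momentum Can Be Exponentially Slow on Cores of Unequal Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous stochastic subgradient method (ASSM) of Kungurtsev, Egan, Chatterjee and Alistarh keeps each core's momentum in private memory. Its convergence theory for nonsmooth nonconvex objectives is asymptotic. We show that its worst-case running time has a threshold, set by the relative difference $\theta$ between the speeds of the cores. Our setting is differences of $K$-Lipschitz convex functions, with bounded stochastic subgradients, fixed computation times, and constant step size and momentum.

For accuracies $\epsilon\gtrsim\theta K$, suitably tuned ASSM finds a $(\delta,\epsilon)$-stationary point in polynomial time, independently of the dimension. For two cores with any $\theta\in(0,1]$, and $\epsilon\lesssim\theta K/\log(2/\theta)$, every choice of step size and momentum needs $\exp(\Omega(K/\epsilon))$ updates on some high-dimensional objective with initial gap $O(K\delta)$. This holds with exact gradients, locks, and delays of at most two updates.

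The cause is that the buffers forget at different rates in real time. Polynomial complexity returns at every accuracy if each core's momentum is matched to its speed, or if the cores share one buffer. The shared buffer needs only atomic updates of single coordinates, and works under every schedule.

## 1 Introduction

Networks with ReLU activations or max-pooling have losses that are neither smooth nor convex. They are usually trained with momentum, and asynchronous execution is a standard way to keep parallel workers busy [1]. For smooth objectives the cost of asynchrony is well understood. Stochastic gradient descent keeps a polynomial rate under arbitrary delays [2, 3], and momentum variants have been analyzed as well [4, 5].

Kungurtsev, Egan, Chatterjee and Alistarh [6] took this theory to nonsmooth nonconvex objectives, following the sequential analysis of [7]. In their method ASSM, a core reads the shared model, adds a stochastic subgradient to its private momentum buffer, and moves the model along that buffer. Their guarantee is asymptotic. It leaves open how long the method takes, and whether asynchrony can cost more than a polynomial factor.

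Sequential running times are usually measured by $(\delta,\epsilon)$-stationarity in the sense of Goldstein [8]. For Lipschitz functions the optimal complexity is of order $\delta^{-1}\epsilon^{-3}$ [9, 10], and momentum with randomly scaled steps attains the corresponding rate for a relaxed criterion [11]. Deterministic methods have no dimension-free guarantee on that class [12], but Kong and Lewis [13] obtained a polynomial one for differences of convex functions. Momentum for stochastic difference-of-convex problems is studied in [14], and rates for the subgradient method on semialgebraic functions in [15]. To our knowledge, no finite-time upper or lower bound was known for ASSM on differences of convex functions.

We prove that on this class asynchrony can cost an exponential factor. With long enough momentum, ASSM has polynomial complexity on any number of equally fast cores. **On two cores whose speeds differ by an arbitrarily small fixed amount, its worst-case complexity is exponential in $1/\epsilon$, for every constant step size and momentum.** We locate the transition up to a logarithmic factor and give two repairs.

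The table summarizes the results. Here $\Delta$ bounds the initial gap and $N_*=(K/\epsilon)^4(1+\Delta/(\delta\epsilon))$.

| Momentum | Schedule | Cost of a $(\delta,\epsilon)$-stationary point |
|---|---|---|
| Private, common $m$ | Fixed speeds, $\epsilon\gtrsim\theta K$ | $O(N_*)$ iterations of the slowest core |
| Private, common $m$ | Two cores, $0<\theta\le1$, $\epsilon\lesssim\theta K/\log(2/\theta)$ | $\exp(\Omega(K/\epsilon))$ updates, if $\Delta\ge3K\delta$ |
| Private, matched to speed | Any fixed speeds | $O(N_*)$ iterations of the slowest core |
| Shared, lock-free | Arbitrary, $P$ cores | $O(PN_*)$ subgradient evaluations |

The lower bound is the main result. Its proof prescribes a trajectory and then interpolates an objective, as in performance estimation [16] and in the cycles built for the heavy-ball method in [17]. It also uses a continuous form of the logarithmic factorization of the triangular sign matrix [18]. The new ingredient is a mechanism by which two buffers with different forgetting rates push the model uphill. The upper bounds combine perturbed iterates [19] with the window averaging of [9].

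## 2 Problem Formulation

We consider the problem $\min_{x\in\mathbb R^n}f(x)$, started at $x^0$. The oracle returns $g(x;\xi)$ for a fresh independent sample $\xi$, and we write $\bar g(x)=\mathbb E_\xi\, g(x;\xi)$. The symbol $\partial$ denotes the Clarke subdifferential.

**Assumption 2.1.** We have $f=p-q$, where $p$ and $q$ are convex and $K$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.2.** For all $x$, $\|g(x;\xi)\|\le K$ almost surely and $\bar g(x)\in\partial p(x)-\partial q(x)$.

The algorithms never use $p$ or $q$. The inclusion in Assumption 2.2 holds whenever $\bar g(x)\in\partial f(x)$. It also allows for the bias of backpropagation at kinks, as shown in Section 4.

**Definition 2.1.** A point $x$ is *$(\delta,\epsilon)$-stationary* if some convex combination of vectors from the sets $\partial f(y)\cup\{\bar g(y)\}$, with $\|y-x\|\le\delta$, has norm at most $\epsilon$.

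When $\bar g\in\partial f$, this is Goldstein stationarity. Throughout, $\delta>0$ and $0<\epsilon\le K$.

There are $P$ cores. Core $c$ has a constant step size $\gamma_c>0$ and a constant momentum $m_c\in[0,1)$.

> **Algorithm 1** (ASSM on core $c$). Set the private buffer $v_c=0$ and repeat:
> 1. Read the shared model into $\hat x$.
> 2. Draw $\xi$ and compute $g=g(\hat x;\xi)$.
> 3. Set $v_c\leftarrow m_cv_c+(1-m_c)g$.
> 4. Write $x\leftarrow x-\gamma_cv_c$ to shared memory.

We call one pass through the loop a *job*. With a common $\gamma$ and $m$, this is Algorithm 1 of [6] with a single block and a constant step size. Their momentum vector is $v_c/(1-m)$.

### 2.1 The Continuous-Time Model

We run Algorithm 1 with fixed computation times, as in [20]. Every core reads $x^0$ at time $0$. Core $c$ writes at times $h_c,2h_c,\dots$, and reads again immediately after each write. A write and the read that follows it form one atomic operation. Ties are resolved by core index.

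The *forgetting rate* of core $c$, the smallest such rate, and the *mismatch* are
$$
\lambda_c=\frac{1-m_c}{h_c},\qquad \lambda=\min_c\lambda_c,\qquad \theta=\frac{\max_c\lambda_c}{\lambda}-1 .
$$
For a common momentum, $\theta=\max_ch_c/\min_ch_c-1$ is the relative difference in speed.

### 2.2 Shared Momentum without Locks

In the following variant, shared memory stores a pair $(x_i,v_i)$ for each coordinate, with $v=0$ initially.

> **Algorithm 2** (shared momentum, on any core). Repeat:
> 1. Read the coordinates of $x$ into $\hat x$, one at a time.
> 2. Draw $\xi$ and compute $g=g(\hat x;\xi)$.
> 3. For each $i$, atomically set $v_i\leftarrow mv_i+(1-m)g_i$ and then $x_i\leftarrow x_i-\gamma v_i$.

Step 3 can be implemented by compare-and-swap on a word holding the pair. Here we assume nothing about timing. The scheduler may interleave operations arbitrarily, and may see everything except future samples. Reads may therefore be inconsistent and delays unbounded. Jobs are numbered in the order in which they draw their samples.

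## 3 Main Convergence Results

Below, $c_0>0$ is a small absolute constant and $C_0$ is a large one. The first theorem is proved in Appendix A, and the other two in Appendix B.

**Theorem 3.1.** Consider Algorithm 1 on two cores with $h_1/h_2\in[\frac12,2]$, $\gamma_1/\gamma_2\in[\frac14,4]$ and mismatch $\theta\in(0,1]$. The step sizes and momenta are otherwise arbitrary. Suppose that
$$
\epsilon\le\frac{c_0\,\theta K}{\log(2/\theta)},\qquad \Delta\ge3K\delta,
$$
and let $T=\lceil\exp(c_0K/\epsilon)\rceil$. Then there are a piecewise linear $f$ in dimension $O(T)$ and a deterministic oracle $g\in\partial f$, satisfying Assumptions 2.1 and 2.2, such that none of the successive memory states $x^0,\dots,x^T$ is $(\delta,\epsilon)$-stationary. Moreover, $f$ is differentiable at each of these states.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold. Consider Algorithm 1 on any number of cores, with time scaled so that $\max_ch_c=1$. Suppose that
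$$
\theta\le c_0\frac{\epsilon}{K},\qquad \lambda\le c_0\Big(\frac\epsilon K\Big)^4,\qquad \sum_c\frac{\gamma_c}{h_c}=\frac{\lambda\delta}{4\epsilon}.
$$
Let $S\ge C_0\lambda^{-1}(1+\Delta/(\delta\epsilon))$ be an integer, and draw $t$ uniformly from $[0,S]$. With probability at least $9/10$, the point last read by core 1 at time $t$ is $(\delta,\epsilon)$-stationary.

**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold. Consider Algorithm 2 on $P$ cores under any scheduler, with
$$
1-m\le\frac{c_0}{P}\Big(\frac\epsilon K\Big)^4,\qquad \gamma=\frac{(1-m)\delta}{4\epsilon}.
$$
Let $S\ge C_0(1-m)^{-1}(1+\Delta/(\delta\epsilon))$ be an integer. With probability at least $9/10$, the point read by a uniformly chosen job among the first $S$ is $(\delta,\epsilon)$-stationary.

We now compare the variants. With a common momentum, $\theta$ is a property of the hardware. Theorems 3.1 and 3.2 then place the jump from polynomial to exponential complexity at $\epsilon\approx\theta K$, up to the factor $\log(2/\theta)$. Noise, inconsistent reads and long delays play no part in the lower bound, since each gradient is exact and at most two updates old.

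Rescaling the step sizes by $h_c$ or $1/h_c$ does not help, because Theorem 3.1 covers those choices. Rescaling the momentum does. If $1-m_c=\lambda h_c$, then $\theta=0$, and Theorem 3.2 applies at every accuracy. If the speeds are unknown or variable, Theorem 3.3 applies instead. In particular, Algorithm 2 solves the hard instances of Theorem 3.1 in polynomially many updates on the same two cores.

The informal reason for the threshold is as follows. Let $w_c$ be the velocity that core $c$ gives to the model. The total velocity is damped by
$$
\lambda_1w_1+\lambda_2w_2=\tfrac12(\lambda_1+\lambda_2)(w_1+w_2)+\tfrac12(\lambda_1-\lambda_2)(w_1-w_2).
$$
The first term is ordinary friction. Since each core reads just after its own write, the two cores can remain on opposite sides of a kink. Their buffers can then be large and almost opposite. In that case the second term acts like an extra subgradient of size $\theta K$, and it can push uphill. Sustaining this for $T$ updates adds only $O(\epsilon\log T)$ to the Lipschitz constants.

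There is no conflict with the asymptotic analysis of [6], which fixes the objective and lets the step size vanish. The objective in Theorem 3.1 depends on the tuning and on the computation times.

## 4 Application to Deep Neural Networks

By a *network* we mean a finite computational graph whose inputs are the coordinates of $x$. Each node is either a $C^2$ function of earlier nodes or a maximum of earlier nodes. This covers dense and convolutional layers, ReLU, max-pooling and the cross-entropy loss. At a maximum, backpropagation may use any fixed rule that takes a convex combination of the maximizing arguments.

**Proposition 4.1.** Let $f$ be the average of finitely many networks with nonnegative outputs, and let the oracle backpropagate through a uniformly sampled one. For every compact convex set $U$ containing $x^0$, there is a problem with the same values and oracle on $U$ that satisfies Assumptions 2.1 and 2.2, with some finite $K$ and with $\Delta=f(x^0)$.

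The proof, in Appendix B.4, follows Hartman's composition argument [21]. Theorems 3.2 and 3.3 thus apply to network training in the following form. With probability at least $9/10$, either the selected point is stationary or some read has come within $\delta$ of the complement of $U$. The constant $K$ depends on the architecture and on $U$, and may be large.

The hard objective of Theorem 3.1 is also a network in this sense. It consists of a fixed affine layer, two max-pooling nodes and a subtraction.

## 5 Conclusion

On differences of convex functions, ASSM with constant parameters reaches accuracy of order $\theta K$ in polynomial time. On two cores it needs exponential time, in the worst case, to improve on this by more than a logarithmic factor. Matching the forgetting rates in real time, or sharing the buffer, removes the obstruction.

The lower bound uses high dimension and exact timing, and does not predict behavior on typical networks. We have not treated time-varying parameters or the block-partitioned variant of [6]. We also do not claim that the exponent of $\epsilon$ in the upper bounds is optimal.

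## A Proof of the Lower Bound

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Complex spaces are regarded as real inner product spaces.

### A.1 Preliminaries

Given points $x^k$, numbers $F_k,Q_k$ and vectors $g_k,b_k$ for $0\le k\le T$, put
$$
R_{kl}=F_l-F_k-\langle g_k,x^l-x^k\rangle,\qquad D_{kl}=Q_l-Q_k-\langle b_k,x^l-x^k\rangle .
$$

**Lemma A.1.** Suppose that $D_{kl}>0$ and $|R_{kl}|\le D_{kl}/2$ for all $k\ne l$. Suppose also that $\|g_k\|,\|b_k\|\le K/4$, $F_0=0$, $F_k\ge-\Delta/2$ and $\Delta\ge3K\delta$. Then there is a piecewise linear $K$-Lipschitz $f$ that satisfies Assumption 2.1 and has $\nabla f(x^k)=g_k$ for all $k$. Every subgradient of $f$ within distance $\delta$ of $x^l$ lies in
$$
\operatorname{conv}\{g_k:D_{kl}\le2K\delta\}+\operatorname{span}\{b_0,\dots,b_T\}.
$$

*Proof.* Let $f=p-q$, where
$$
q(x)=\max_k\big[Q_k+\langle b_k,x-x^k\rangle\big],\qquad
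p(x)=\max\Big\{q(x)-\Delta,\ \max_k\big[Q_k+F_k+\langle b_k+g_k,x-x^k\rangle\big]\Big\}.
$$
All slopes have norm at most $K/2$, and $f\ge-\Delta$.

At $x^l$, piece $k$ lies below piece $l$ by $D_{kl}$ in $q$, and by $D_{kl}+R_{kl}\ge D_{kl}/2$ in $p$. Hence $f(x^l)=F_l$ and $\nabla f(x^l)=g_l$.

On the $\delta$-ball around $x^l$ we have $f\ge-\Delta/2-K\delta>-\Delta$, so the term $q-\Delta$ is inactive. Piece $k$ of $p$ can be active in that ball only if $D_{kl}/2\le K\delta$. The claim follows from $\partial f\subset\partial p-\partial q$. ∎

**Lemma A.2.** For $H\ge8$, let $\psi_H(y)=\arctan y-\arctan(y/H)$. There are curves $u_H,b_H$ in a Hilbert space such that
$$
\|u_H\|=1,\qquad\|\dot u_H\|,\|\ddot u_H\|\le2,\qquad\|b_H\|=\log H,\qquad\langle b_H(t),u_H(r)\rangle=-\psi_H(r-t),
$$
and $\langle u_H(t),u_H(r)\rangle$ depends only on $r-t$. The function $\psi_H$ is odd and is nonnegative on $[0,\infty)$. For $0\le y\le H/4$ it satisfies $\psi_H(y)\ge\frac12\min\{y,1\}$.

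*Proof.* By Frullani's integral,
$$
d\mu=\frac{e^{-\xi}-e^{-H\xi}}{\xi\log H}\,d\xi
$$
is a probability measure on $(0,\infty)$. In $L^2(\mu;\mathbb C)$, take $u_H(t)=e^{i\xi t}$ and $b_H=-i(\log H)u_H$.

The derivative bounds follow from $\int\xi^{2j}d\mu\le(2j-1)!/\log H$. The formula for the inner product follows from $\int_0^\infty e^{-a\xi}\xi^{-1}\sin(y\xi)\,d\xi=\arctan(y/a)$. For the last claim, $\arctan y\ge\frac\pi4\min\{y,1\}$, while $y/H\le\frac14\min\{y,1\}$. ∎

### A.2 The Hard Run

Scale time so that $h_1,h_2\in[1,2]$. Then $\lambda\le1$ and $\lambda\le1-m_c\le4\lambda$.

Let $x^k$ be the state after the $k$-th write. That write is made at time $t_k\le2k$ by core $c_k$, which then reads $x^k$. Put $x^0=0$, $t_0=0$ and $c_0=1$, remembering that both cores read $x^0$. Let $\tau_c^k\in[t_k-2,t_k]$ be the time of the last write of core $c$ contained in $x^k$, or $0$ if there is none.

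The next lemma works in normalized units. Its parameter $\nu$ will be chosen according to the actual step size.

**Lemma A.3.** Let $\theta\in(0,1]$, $\nu\in[\lambda,1]$, $\gamma_1=\nu/\lambda$, $\gamma_2/\gamma_1\in[\frac14,4]$ and $T\ge1$. Put $\nu_0=0$ if $\nu=\lambda$, and $\nu_0=\nu$ otherwise. There are vectors $g_k,b_k$ in a Hilbert space $\mathbb C\oplus\mathcal H$ and numbers $F_k,Q_k$ with the following properties. If every job that reads $x^k$ receives $g_k$, then for $0\le k,l\le T$:

- **(a)** The $\mathbb C$-components of $g_k$ and $b_k$ are $-e^{i\nu_0t_k}$ and $0$.
- **(b)** $\|g_k\|+\|b_k\|\le C_1\big(\theta^{-1}\log(2/\theta)+\log T\big)$.
- **(c)** $F_0=0$ and $F_k\ge-C_2/\nu$. If $\nu\ge\theta$, then every $F_k$ is $0$.
- **(d)** For $k\ne l$, $D_{kl}>0$ and $|R_{kl}|\le D_{kl}/2$. If $\nu|t_k-t_l|>1$, then $D_{kl}\ge2C_2/\nu$.

Here $C_1$ and $C_2$ are absolute constants.

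*Proof.* Let $\omega=\min\{1,\nu/\theta\}$, so that $\nu\le\omega\le1$. For a pair $k\ne l$, write
$$
t'=\max\{t_k,t_l\},\qquad s=1+|t_k-t_l|,\qquad\bar\rho=\min\{1,\nu(1+t')\}.
$$
Let $I_c\subset[0,t']$ be the interval between $\tau_c^k$ and $\tau_c^l$. Its length is at most $2s$. For the core that made the later of the two writes, this interval ends at $t'$ and has length at least $s/2$. We denote that interval by $I^*$.

Call the pair *near* if $s\le1/(\theta\nu)$, and *far* otherwise. Far pairs have $\bar\rho=1$ and $\omega s\ge1$. We will compare both $R_{kl}$ and $D_{kl}$ with
$$
\Omega_{kl}=\begin{cases}
\theta^{-1}\bar\rho\,s\min\{1,\omega s\}&\text{if the pair is near and }t_k>8,\\
\theta^{-1}\bar\rho\,s&\text{if the pair is near and }t_k\le8,\\
s&\text{if the pair is far.}
\end{cases}
$$
The space is an orthogonal sum of blocks, which we describe in turn.

**Step 1: the common block.** This block is $\mathbb C\oplus\mathbb R$, and its plane is the one in (a). A job that reads at time $t$, on either core, receives in this block
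$$
\Gamma(t)=-\big(e^{i\nu_0t},\ \min\{1,(11-\nu t)_+\}\big).
$$
The function $\Gamma$ is bounded and $2\nu$-Lipschitz.

After a write at time $t$, the writer's buffer in this block has norm $\lesssim\min\{\lambda t,\lambda/\nu\}$. The first bound holds because each job adds $O(\lambda)$. The second holds in the real coordinate because only $O(1/\nu)$ jobs contribute. In the plane it is trivial if $\nu=\lambda$. Otherwise it follows by summing a geometric series, since $|e^{i\nu h_c}-m_c|\gtrsim\nu$. The write therefore moves this block by $\lesssim\min\{\nu t,1\}$.

Let $y_k$ be the real coordinate of $x^k$. It is nondecreasing in $k$, and a write at time $t=jh_c\le10/\nu$ increases it by
$$
\gamma_c(1-m_c^j)\ge\gamma_c(1-e^{-\lambda_ct})\gtrsim\nu t. \tag{1}
$$

Define $F_k^\circ=\sum_{j<k}\langle\Gamma(t_j),x^{j+1}-x^j\rangle$. There are $O(s)$ writes between $x^k$ and $x^l$, so
$$
\big|F_l^\circ-F_k^\circ-\langle\Gamma(t_k),x^l-x^k\rangle\big|\lesssim\bar\rho\,s\min\{1,\nu s\}. \tag{2}
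$$
We also have, for an absolute constant $C$,
$$
F_k^\circ\ge-C\big(1/\nu+(\lambda/\nu+\nu)t_k\big). \tag{3}
$$
To see this, suppose that write $j+1$ changes the buffer of core $c$ from $v^-$ to $v^+$, using the gradient $\tilde g$. In this block, $\Gamma(t_j)=\tilde g+O(\nu)$, the displacement is $-\gamma_cv^+$, and
$$
\langle\tilde g,v^+\rangle=\|v^+\|^2+\frac{m_c}{2(1-m_c)}\big(\|v^+\|^2-\|v^-\|^2+\|v^+-v^-\|^2\big).
$$
Now use $\gamma_c\lesssim\nu/\lambda$, $\|v^\pm\|\lesssim\lambda/\nu$ and $\|v^+-v^-\|\lesssim\lambda$. The telescoping terms contribute $O(1/\nu)$ in total. The other terms contribute $O(\lambda/\nu+\nu)$ per write. Since $k\le2t_k$, this gives (3).

**Step 2: the prescribed blocks.** In the remaining blocks we prescribe a velocity $w_c(t)$ for each core, with $w_c=0$ for $t\le2$. Put
$$
X_c(t)=\int_0^tw_c,\qquad w=w_1+w_2,\qquad\kappa_c=\frac{\nu h_c}{\gamma_c\lambda_c}\in[\tfrac18,8].
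$$
The job of core $c$ that reads at time $t$ receives
$$
-\frac{\kappa_c}{\nu}\left[\frac{X_c(t+h_c)-2X_c(t)+X_c(t-h_c)}{h_c^2}+\lambda_c\frac{X_c(t)-X_c(t-h_c)}{h_c}\right]. \tag{4}
$$
This vanishes at $t=0$ for both cores, so the two reads of $x^0$ receive the same vector. By induction, the write of core $c$ at time $t$ moves the model by $X_c(t)-X_c(t-h_c)$. In these blocks, therefore,
$$
x^k=X_1(\tau_1^k)+X_2(\tau_2^k)=\int_0^{t_k}w-z_k,\qquad z_k=\int_{\tau_{\bar c}^k}^{t_k}w_{\bar c}, \tag{5}
$$
where $\bar c$ is the core other than $c_k$. The continuous counterpart of (4) is
$$
G_c=-\frac{\kappa_c}{\nu}(\dot w_c+\lambda_cw_c)\qquad(t>2).
$$
We extend $G_c$ to $t\le2$ by its right limit at $2$.

Let $\rho(t)=1-e^{-\nu(t-2)_+}$. Then $\rho\le\bar\rho$ on $[0,t']$. The velocities have the following components.

*Clock blocks.* Let $H_1=8\theta^{-2}$ and $H_2=8T$. Using Lemma A.2, set
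$$
u(t)=2^{-1/2}\big(u_{H_1}(\omega t),u_{H_2}(\omega t)\big).
$$
Each core has its own copy of the space containing $u$. In that copy $w_c=\kappa_c^{-1/2}\rho u$, and the other core has zero velocity.

*Motor block.* This block is a second copy of $\mathbb C\oplus\mathbb R$, and it is present only when $\nu<\theta$. Let $\sigma_1=1$, $\sigma_2=-1$, $\Lambda=1/\kappa_1+1/\kappa_2$ and $\chi=\rho+\rho^2/\theta$. In this block,
$$
w_c=\Big(\big[\rho/\kappa_c+\sigma_c(\alpha+i\beta)\big]e^{i\nu t},\ \ \sigma_c\chi\Big).
$$
For an absolute constant $M$ fixed in Step 4, the real functions $\alpha$ and $\beta$ are
$$
\alpha=-\frac{M\lambda\rho^3}{\lambda_1-\lambda_2},\qquad
\nu\beta=\dot\alpha+\frac{\kappa_1\lambda_1+\kappa_2\lambda_2}{\kappa_1+\kappa_2}\,\alpha+\frac{(1+\Lambda)(\lambda_1-\lambda_2)}{\Lambda(\kappa_1+\kappa_2)}\,\rho .
$$
The total velocity in this block is $(\Lambda\rho e^{i\nu t},0)$. Summing over the clock and motor blocks gives
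$$
-\nu\langle G_c,w\rangle=(1+\Lambda)(\rho\dot\rho+\lambda_c\rho^2)+\Lambda\rho\,\sigma_c\kappa_c(\dot\alpha+\lambda_c\alpha-\nu\beta).
$$
The choice of $\beta$ makes the right side the same for both cores. Hence $\Phi(t)=\int_0^t\langle G_c,w\rangle$ does not depend on $c$. Averaging the two expressions with weights $1/(\Lambda\kappa_c)$ gives
$$
\nu\dot\Phi=M\lambda\rho^4-(1+\Lambda)(\rho\dot\rho+\bar\lambda\rho^2) \tag{6}
$$
for a constant $\bar\lambda\in[\lambda,2\lambda]$. The positive term is the uphill push, and it is available only because $\lambda_1\ne\lambda_2$.

*Size estimates.* For $t>2$ we have $\dot\rho=\nu(1-\rho)$. Since $|\lambda_1-\lambda_2|=\theta\lambda$ and $\lambda\le\nu$, the functions $\alpha,\beta,\chi$ are polynomials in $\rho$ with no constant term, with linear coefficient $O(1)$, and with other coefficients $O(1/\theta)$.

For $j\le2$, the $j$-th derivative of $w_c$ on $t>2$ is thus $O(\omega^j)$ in the clocks and $O(\nu^j/\theta)$ in the motor. In both, $\dot w_c$ jumps by $O(\nu)$ at $t=2$. This gives $\|w\|\lesssim\rho$ and, up to constants, the following bounds.

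| Block | Norm of $w_c$ | Norms of $G_c$ and $g_k$ | Lipschitz constant of $G_c$ |
|---|---|---|---|
| Clocks | $\rho$ | $1/\theta$ | $\omega/\theta$ |
| Motor | $\chi\le2\rho/\theta$ | $1/\theta$ | $\omega$ |

The two quotients in (4) are averages of $\dot w_c$ and $w_c$ over times within $2$ of $t$. So in each block, the norm of $g_k-G_{c_k}(t_k)$ is bounded by a constant times the last column, plus $O(1)$ if $t_k\le8$.

Finally, let $\zeta_k=\int_{\tau_2^k}^{\tau_1^k}\chi$ be the real motor coordinate of $x^k$. Its sign records which core wrote last. When the motor is present,
$$
|\zeta_k|=\sigma_{c_k}\zeta_k,\qquad\|z_k\|\lesssim|\zeta_k|\le2\chi(t_k). \tag{7}
$$
Put $Z_{kl}=\theta^{-1}|\zeta_l|$ if the motor is present and $c_k\ne c_l$, and $Z_{kl}=0$ otherwise.

**Step 3: the convex data.** We define $Q_k$ and $b_k$ as sums of three parts. Each part contributes a nonnegative amount to $D_{kl}$.

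*(i) Clocks.* In the clock of core $c$, let $b_k$ have the component $\big(\theta^{-1}b_{H_1}(\omega\tau_c^k),\,b_{H_2}(\omega\tau_c^k)\big)$. Nothing is added to $Q_k$. The contribution to $D_{kl}$ is
$$
(2\kappa_c)^{-1/2}\int_{I_c}\rho(r)\,\big[\theta^{-1}\psi_{H_1}+\psi_{H_2}\big]\big(\omega|r-\tau_c^k|\big)\,dr .
$$
The argument of $\psi$ is at most $2T=H_2/4$. For near pairs it is also at most $2\omega s\le H_1/4$.

Suppose $t'>8$, and consider the third quarter of $I^*$. It has length at least $s/8$, and distance at least $s/8$ from both ends of $I^*$. On it $r\ge t'/2$, so $\rho(r)\gtrsim\bar\rho$. By Lemma A.2, the contribution is $\gtrsim\Omega_{kl}$ if $t_k>8$. The same holds if $t_k\le8$ and $t'>10/\nu$, because then $\omega s\ge1$.

*(ii) The first reads.* Let
$$
\phi(y)=\sum_{j:\,t_j\le8}\big|y-\tfrac12(y_j+y_{j+1})\big|.
$$
The sum has at most $17$ terms, and by (1) no $y_k$ is a kink of $\phi$. Add $\theta^{-1}\phi(y_k)$ to $Q_k$, and give $b_k$ the component $\theta^{-1}\phi'(y_k)$ in the real coordinate of the common block.

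If $t_k\le8$, the term $j=k$ (for $l>k$) or $j=k-1$ (for $l<k$) contributes at least $\theta^{-1}|y_l-y_k|$. In the remaining case $t_k\le8$, $t'\le10/\nu$, the bound (1) shows that this is
$$
\gtrsim\theta^{-1}\nu\int_{I^*}r\,dr\gtrsim\theta^{-1}\bar\rho\,s\ge\Omega_{kl}.
$$

*(iii) The kink between the cores.* If the motor is present, add $\theta^{-1}|\zeta_k|$ to $Q_k$, and give $b_k$ the component $\theta^{-1}\sigma_{c_k}$ in the real motor coordinate. By (7), this contributes $2Z_{kl}$.

Together these parts give
$$
D_{kl}\gtrsim\Omega_{kl}+Z_{kl},\qquad\|b_k\|\lesssim\theta^{-1}\log(2/\theta)+\log T. \tag{8}
$$

**Step 4: the function values.** If $\nu\ge\theta$, set $F_k=0$. If $\nu<\theta$, set
$$
F_k=F_k^\circ+\Phi(t_k)-\langle G_{c_k}(t_k),z_k\rangle+M'\Big(\frac{\rho(t_k)^2}{\theta^2}+\nu\int_0^{t_k}\rho\Big), \tag{9}
$$
where $M'$ is another absolute constant. Clearly $F_0=0$.

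Since $\int_0^t\rho^4\ge t-6/\nu$, equation (6) gives
$$
\Phi(t)\ge(M-C)\frac{\lambda t}{\nu}-\frac{6M+C}{\nu}.
$$
The constants $C$ here and in (3) do not depend on $M$. Fix $M$ so that the multiples of $\lambda t_k/\nu$ in these two bounds have a nonnegative sum.

By (7) and $1/\theta<1/\nu$, we have $|\langle G_{c_k}(t_k),z_k\rangle|\lesssim1/\nu+\rho(t_k)^2/\theta^2$. Also $\nu\int_0^t\rho\ge\nu t-3$. A large enough $M'$ therefore absorbs both the term $\rho(t_k)^2/\theta^2$ and the term $\nu t_k$ in (3). This proves (c).

**Step 5: the remainders.** We claim that
$$
|R_{kl}|\lesssim\Omega_{kl}+Z_{kl}. \tag{10}
$$

*Near pairs with $\nu\ge\theta$.* Here $\omega=1$ and there is no motor. Hence $|R_{kl}|\le\|g_k\|\,\|x^l-x^k\|\lesssim\theta^{-1}\bar\rho s=\Omega_{kl}$.

*Near pairs with $\nu<\theta$.* Note that $\theta^{-1}\omega\bar\rho s\le\Omega_{kl}$. The common block is covered by (2). The last term of (9) has time derivative $\lesssim\nu\rho/\theta^2=\omega\rho/\theta$, so it changes by $\lesssim\Omega_{kl}$ between $t_k$ and $t_l$.

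Write $c=c_k$. By (5) and $\dot\Phi=\langle G_c,w\rangle$, the rest of $R_{kl}$ equals
$$
\begin{aligned}
&\int_{t_k}^{t_l}\langle G_c(r)-G_c(t_k),w(r)\rangle\,dr-\langle G_c(t_l)-G_c(t_k),z_l\rangle\\
&\qquad-\langle G_{c_l}(t_l)-G_c(t_l),z_l\rangle-\langle g_k-G_c(t_k),x^l-x^k\rangle,
\end{aligned}
$$
with inner products taken in the prescribed blocks. We bound the four terms using the table.

1. The integral is $\lesssim\theta^{-1}\bar\rho s\min\{1,\omega s\}$.
2. The second term is $\lesssim(\omega s/\theta)\,\bar\rho$ in the clocks and $\lesssim(\omega s)(\bar\rho/\theta)$ in the motor.
3. The third term vanishes if $c_l=c$, and is $\lesssim Z_{kl}$ otherwise, by (7).
4. The displacement $x^l-x^k$ is $O(\bar\rho s)$ in the clocks and $O(\bar\rho s/\theta)$ in the motor. The fourth term is therefore $\lesssim\theta^{-1}\bar\rho s\,(\omega+\mathbf 1_{t_k\le8})$.

Each bound is $\lesssim\Omega_{kl}+Z_{kl}$.

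*Far pairs.* We have $|F_l-F_k|\lesssim s$. This is trivial if $\nu\ge\theta$. Otherwise it follows from (9), since $F^\circ$ changes by $O(1)$ per write, $|\dot\Phi|\lesssim1$, and $\theta^{-2}\le1/(\theta\nu)<s$. It remains to bound $\langle g_k,x^l-x^k\rangle$ in each block.

In the common block it is $O(s)$. In the motor, every state has norm $O(1/\nu)$, by (5), (7) and integration by parts in $\int\rho e^{i\nu r}dr$. The contribution there is $\lesssim1/(\theta\nu)<s$.

In a clock, $g_k$ is a vector of norm $O(1)$ plus an $O(1/\nu)$ multiple of an average of the vectors $\rho(r_0)\dot u(r_0)$. The first part contributes $O(s)$. For the second, Lemma A.2 gives $\langle\dot u(r_0),u(r)\rangle=-\frac{d}{dr}\langle u(r_0),u(r)\rangle$. Since $\rho$ is monotone with values in $[0,1]$, integration by parts yields
$$
\Big|\Big\langle\dot u(r_0),\int_{I_c}\rho u\Big\rangle\Big|\le3 .
$$
The second part thus contributes $O(1/\nu)=O(s)$. This proves (10).

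To finish, multiply all $Q_k$ and $b_k$ by a large absolute constant. Then (8) and (10) give (d), because $\Omega_{kl}\ge1/\nu$ whenever $\nu|t_k-t_l|>1$. Property (a) holds by construction, and (b) follows from (8) and the table. ∎

### A.3 Proof of Theorem 3.1

For the actual step sizes, define
$$
\nu_*^2=\frac{8C_2\gamma_1\lambda\epsilon^2}{\Delta},\qquad\nu=\max\{\lambda,\min\{\nu_*,\theta\}\}\in[\lambda,1].
$$
Apply Lemma A.3 with both step sizes multiplied by $\nu/(\lambda\gamma_1)$. Then multiply $g_k$ and $b_k$ by $2\epsilon$, the states by $2\epsilon\gamma_1\lambda/\nu$, and $F_k$ and $Q_k$ by the product of these two factors. The result is a run with the actual step sizes. Under this scaling, the quantity $C_2/\nu$ becomes $\frac\Delta2(\nu_*/\nu)^2$.

We check the hypotheses of Lemma A.1. By (b) and the conditions on $\epsilon$ and $T$, we have $\|g_k\|,\|b_k\|\le K/4$ when $c_0$ is small. If $\nu\ge\theta$, then $F_k=0$. If $\nu<\theta$, then $\nu\ge\nu_*$, so $F_k\ge-\Delta/2$. The remaining hypotheses are in (c) and (d).

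Apply Lemma A.1 in the span of $\mathbb C$ and all $x^k,g_k,b_k$, which has dimension $O(T)$. Let the oracle be any selection of $\partial f$. Since $\nabla f(x^k)=g_k$, induction shows that Algorithm 1 generates $x^0,\dots,x^T$.

Fix $l$, and suppose that $D_{kl}\le2K\delta$. We claim that $\nu_0|t_k-t_l|\le1$. This is clear if $\nu_0=0$. Otherwise $\nu>\lambda$, so $\nu\le\nu_*$, and by (d) the inequality $\nu|t_k-t_l|>1$ would give $D_{kl}\ge\Delta>2K\delta$.

By (a) and Lemma A.1, every subgradient within distance $\delta$ of $x^l$ therefore has inner product at least $2\epsilon\cos1>\epsilon$ with the unit vector $-e^{i\nu_0t_l}\in\mathbb C$. So does every convex combination of such subgradients. Hence $x^l$ is not $(\delta,\epsilon)$-stationary. ∎

## B Proofs of the Upper Bounds

### B.1 Preliminaries

Both upper bounds reduce to the following setting. There are finitely many *streams* of jobs. Stream $c$ divides $[0,\infty)$ into fixed half-open intervals of length at most $1$, with one job per interval. Let $\hat x_c(t)$ and $g_c(t)$ be the read point and the oracle output of its job at time $t$, and let $\bar g_c(t)=\bar g(\hat x_c(t))$. Jobs draw their samples in the order of their left endpoints.

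Let $v$ and $y$ be Lipschitz curves with $v=0$ and $y=x^0$ for $t\le0$. Assume that $\|v\|\le K$, and that $v(t)$ is determined by the jobs that start at or before $t$. With $r_c=\|\hat x_c-y\|$, assume for almost every $t>0$ and every positive integer $N$ that
$$
\dot y=-\eta v,\qquad\dot v=\lambda\Big(\sum_ca_cg_c-v+e\Big),\qquad\int_0^Nr_c\le B\eta KN. \tag{11}
$$
Here $e(t)$ is an error term, and the constants satisfy $a_c\ge0$, $1\le\sum_ca_c\le2$ and $B\ge1$.

**Lemma B.1.** There are absolute constants $c_3\in(0,1)$ and $C_3\ge1$ for which the following holds under Assumptions 2.1 and 2.2. Suppose that $\|e\|\le c_3\epsilon$, $B\lambda\le c_3(\epsilon/K)^4$ and $\eta=\lambda\delta/(4\epsilon)$. Let $S\ge C_3\lambda^{-1}(1+\Delta/(\delta\epsilon))$ be an integer. For $t$ uniform on $[0,S]$, the point $\hat x_1(t)$ is $(\delta,\epsilon)$-stationary with probability at least $9/10$.

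*Proof.* **Step 1: an approximate chain rule.** We have $\|\dot v\|\le4\lambda K$. So for every $\ell>0$,
$$
\|y(t\pm\ell)-y(t)\pm\eta\ell v(t)\|\le2\eta\lambda K\ell^2 .
$$
Write $\bar g_c(t)=p'-q'$, where $p'$ and $q'$ are subgradients of $p$ and $q$ at $\hat x_c(t)$. Evaluate the subgradient inequality of $p$ at $y(t-\ell)$, and that of $q$ at $y(t+\ell)$. Moving the base point to $y(t)$ costs $2Kr_c(t)$ in each. Adding them gives
$$
\eta\ell\langle\bar g_c(t),v(t)\rangle\le p(y(t-\ell))-p(y(t))+q(y(t+\ell))-q(y(t))+4Kr_c(t)+4\eta\lambda K^2\ell^2 .
$$
Integrate over $[0,2S]$. The functions $p\circ y$ and $q\circ y$ are $\eta K^2$-Lipschitz, so the four function values integrate to at most
$$
\ell\big(f(x^0)-f(y(2S))\big)+2\eta K^2\ell^2\le\ell\Delta+2\eta K^2\ell^2 .
$$
Taking $\ell=\sqrt{B/\lambda}$ and using $S\ge1/\lambda$, we obtain
$$
\frac1{2S}\int_0^{2S}\langle\bar g_c,v\rangle\le\frac{\Delta}{\eta S}+10K^2\sqrt{B\lambda}. \tag{12}
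$$

**Step 2: the velocity is small.** The vector $v(t-1)$ is determined before the job at time $t$ draws its sample. Hence
$$
\mathbb E\langle g_c(t)-\bar g_c(t),v(t)\rangle=\mathbb E\langle g_c(t)-\bar g_c(t),v(t)-v(t-1)\rangle\le8\lambda K^2 .
$$
By (11),
$$
\|v\|^2=\sum_ca_c\langle g_c,v\rangle+\langle e,v\rangle-\frac1{2\lambda}\frac{d}{dt}\|v\|^2 .
$$
Integrate, and use (12), $v(0)=0$ and $\langle e,v\rangle\le\frac12\|e\|^2+\frac12\|v\|^2$. This gives
$$
\frac1S\,\mathbb E\int_0^{2S}\|v\|^2\lesssim\mathcal E,\qquad\text{where }\mathcal E=\frac{\Delta}{\eta S}+K^2\sqrt{B\lambda}+c_3^2\epsilon^2 .
$$
Note that $\mathcal E\le(4/C_3+\sqrt{c_3}+c_3^2)\,\epsilon^2$.

**Step 3: stationarity.** Let $\operatorname{av}$ denote the average over the window $[t,t+1/\lambda]$. By (11),
$$
\operatorname{av}\sum_ca_cg_c=v(t+1/\lambda)-v(t)+\operatorname{av}(v-e).
$$
Replacing $g_c$ by $\bar g_c$ changes the left side by a weighted sum of martingale differences. The weights are at most $2\lambda$ and sum to at most $2$, so the change has second moment at most $4\lambda K^2$. For uniform $t$, therefore,
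$$
\mathbb E\Big\|\operatorname{av}\sum_ca_c\bar g_c\Big\|^2+\mathbb E\big(\operatorname{av}\|v\|\big)^2\lesssim\mathcal E,\qquad
\mathbb E\Big[r_1(t)+\operatorname{av}\sum_ca_cr_c\Big]\lesssim B\eta K\le\frac{c_3\delta\epsilon}{K}.
$$
Take $c_3$ small and $C_3$ large. By Markov's inequality, with probability at least $9/10$,
$$
\Big\|\operatorname{av}\sum_ca_c\bar g_c\Big\|\le\frac\epsilon2,\qquad\operatorname{av}\|v\|\le\epsilon,\qquad r_1(t)+\operatorname{av}\sum_ca_cr_c\le\frac{\delta\epsilon}{16K}.
$$

On this event, $y$ moves by at most $\eta\epsilon/\lambda=\delta/4$ during the window. Every read with $r_c\le\delta/4$ is then within $\delta$ of $\hat x_1(t)$. The other reads have total weight at most $\epsilon/(4K)$. Replacing their vectors by $\bar g_1(t)$ changes the weighted sum by at most $\epsilon/2$.

The resulting sum has norm at most $\epsilon$ and total weight at least $1$. Normalizing it gives the required convex combination. ∎

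### B.2 Proof of Theorem 3.2

Each core is one stream. Let $v_c(t)$ interpolate the buffer of core $c$ linearly between its writes, and let $v_c^-(t)$ be the buffer at the start of the current job. Then
$$
\dot v_c=\lambda_c(g_c-v_c^-),\qquad\|v_c\|\le K,\qquad\|v_c-v_c^-\|\le4\lambda K .
$$
Set $\eta=\sum_c\gamma_c/h_c$, $\pi_c=\gamma_c/(h_c\eta)$, $v=\sum_c\pi_cv_c$ and $y(t)=x^0-\eta\int_0^tv$.

The differential equation in (11) holds with $a_c=\pi_c\lambda_c/\lambda$ and
$$
e=\sum_c\pi_c(v_c-v_c^-)-\sum_c(a_c-\pi_c)v_c^- .
$$
Since $\pi_c\le a_c\le(1+\theta)\pi_c$, we have $\|e\|\le(4\lambda+\theta)K\le5c_0\epsilon$.

By the trapezoid rule, the total displacement written by core $c$ up to time $t$ differs from $-(\gamma_c/h_c)\int_0^tv_c$ by at most $\frac32\gamma_cK$. The memory is thus within $\frac32\eta K$ of $y(t)$. A job lasts at most one unit of time, so $r_c\le3\eta K$. Lemma B.1 applies with $B=3$. ∎

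### B.3 Proof of Theorem 3.3

Use one stream, and assign to job $k\ge0$ the interval $[k,k+1)$. Let $\hat x^k$ and $g^k$ be its read point and oracle output. Define $v^0=0$ and $v^{k+1}=mv^k+(1-m)g^k$. Let $v(t)$ interpolate these vectors linearly, and put $y(t)=x^0-\gamma\int_0^tv$.

The differential equations in (11) hold with $\lambda=1-m$, $\eta=\gamma$, $a_1=1$ and $\|e\|\le2\lambda K$. On $[k,k+1)$, the point $y(t)$ is within $2\gamma K$ of
$$
y^k=x^0-\gamma\sum_{j<k}(1-m^{k-j})g^j .
$$
The value actually read satisfies
$$
\hat x_i^k=x_i^0-\gamma\sum_{j<k}\big(1-m^{d(i,j,k)}\big)g_i^j .
$$
Here $d(i,j,k)$ counts the updates of coordinate $i$ from that of job $j$, inclusive, until job $k$ reads it. It is $0$ if the read comes first.

Fix $N$. Let $o_j$ be the number of jobs among the first $N$ whose execution overlaps that of job $j$, including $j$ itself. At most $P-1$ other jobs are in progress when a job begins, so $\sum_{j<N}o_j\le2PN$.

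Consider a job that overlaps neither $j$ nor $k$. It is counted by $d(i,j,k)$ exactly when its number lies between $j$ and $k$. Thus
$$
|d(i,j,k)-(k-j)|\le o_j+o_k .
$$
Put $\varphi_a(d)=m^{(d-a)_+}-m^{d+a}$, and note that $\sum_{d\ge1}\varphi_a(d)\le2a$. For every $i$,
$$
\big|m^{d(i,j,k)}-m^{k-j}\big|\le\varphi_{2o_j}(k-j)+\varphi_{2o_k}(k-j).
$$
This bound does not depend on $i$, so the triangle inequality gives
$$
\sum_{k<N}\|\hat x^k-y^k\|\le8\gamma K\sum_{j<N}o_j\le16\gamma KPN .
$$
Lemma B.1 applies with $B=18P$. ∎

### B.4 Proof of Proposition 4.1

For a function $z$ with a formal gradient $z'$, let
$$
R_z(x,y)=z(y)-z(x)-\langle z'(x),y-x\rangle .
$$
We show by induction that every node, with its backpropagated gradient, can be written on $U$ as $z=p-q$ and $z'=p'-q'$, where $p',q'$ are bounded and $R_p,R_q\ge0$ on $U\times U$. Such a node is Lipschitz on $U$. The claim is clear for coordinates and constants.

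If $z$ is a $C^2$ function of nodes $z_i=p_i-q_i$, Taylor's theorem gives, for some finite $L$,
$$
|R_z|\le L\sum_i(R_{p_i}+R_{q_i})+L\|y-x\|^2 .
$$
In this case take $q=L\sum_i(p_i+q_i)+L\|x\|^2$. If $z=\max_iz_i$, then $R_z\ge-\sum_iR_{q_i}$, and we take $q=\sum_iq_i$. In both cases set $p=z+q$, with formal gradients defined by the same sums.

Average these decompositions over the networks. Extend $p$ to $\mathbb R^n$ by $\sup_{x\in U}[p(x)+\langle p'(x),\,\cdot-x\rangle]$, and extend $q$ in the same way. Both extensions are convex and Lipschitz.

Finally, replace $p$ by $\max\{p,q\}$. This changes no value on $U$, keeps $p'(x)$ a subgradient there, and makes $p-q$ nonnegative everywhere. Outside $U$, let the oracle return a Clarke subgradient of $p-q$. Both assumptions then hold for a finite $K$ and $\Delta=f(x^0)$. ∎
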